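\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\title{Exact Conditions for Disintermediation\\ as Production Technology Improves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When consumers can use the same production technology as a content creator, cheaper production may drive the creator out of the market. Ali, Immorlica, Jagadeesan, and Lucier showed that such an intermediary survives exactly between two cost thresholds, provided that a smooth, strictly convex cost of quality is strictly log-concave and satisfies a limit condition. We replace these last two hypotheses by a necessary and sufficient condition. With $C$ consumers, their conclusion holds at every fee if and only if the cost is subexponential and satisfies the log-concavity inequality along one explicit family of pairs of qualities. In particular, it suffices that a consumer's spending on self-production is unbounded and never falls when costs drop by a factor of at least $1+\sqrt{1-1/C}$, and this factor is optimal. For arbitrary continuous, strictly increasing, superlinear costs, cheap enough production causes disintermediation at every fee if and only if this spending tends to zero or to infinity. Convexity alone gives no threshold structure: every bounded, relatively closed set of cost levels is the survival set for some smooth, strictly convex cost. We also give a sharp sufficient condition for technology improvements to raise welfare, and we extend the threshold theorem to consumers of unequal skill.
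\end{abstract}

\section{Introduction}

A content creator pays for a piece of work once and can then share it with a whole audience. Generative AI tools lower that one-time cost. They also lower the cost at which each member of the audience could make a substitute. A creator who cannot adjust their fee must answer with higher quality, so an improvement in technology can either help the creator or remove them from the supply chain.

\citet{AIJL} model this tension and find three regimes. Consumers bypass the creator when production is expensive, use the creator at intermediate costs, and bypass the creator again when production is cheap. In their main result (Theorems 4 and 5 there), the cost $g(w)$ of producing quality $w$ is continuously differentiable, strictly convex and strictly log-concave, and it satisfies
\begin{equation}\label{eq:old}
\lim_{w\to\infty}\frac{g\bigl(w-g(w)/g'(w)\bigr)}{g'(w)}=\infty .
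\end{equation}
Log-concavity is a fragile assumption. It fails for $w^2+w^6$, and it can be destroyed by an arbitrarily small change in marginal costs. In this paper, we determine which technologies produce the three regimes and what happens for the others.

\paragraph{Model and results overview.}
We study the game of \citet{AIJL}, which has competing suppliers, one intermediary, $C$ consumers and a fixed fee $\alpha$. Throughout, $g$ is continuous, strictly increasing and superlinear, with $g(0)=0$. We call $g$ \emph{regular} if it is also continuously differentiable and strictly convex with $g'(0)=0$. A central quantity is \emph{spending}, the amount that a consumer would pay to produce content on their own.

\begin{itemize}
\item \textbf{An exact condition for three regimes.} For regular $g$ and each fixed $C$, the three regimes occur at every fee if and only if $\log g(w)=o(w)$ and $g$ satisfies a weakening of log-concavity that we call $C$-log-concavity (Theorem~\ref{thm:main}).

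\item \textbf{A sharp margin by which log-concavity can fail.} For regular $g$, log-concavity says that no cost reduction lowers spending. It is enough to ask this of reductions by a factor of at least $1+\sqrt{1-1/C}$. No larger factor works (Theorem~\ref{thm:kappa}).

\item \textbf{Disintermediation at the extremes, without shape assumptions.} For every $g$, low enough costs cause disintermediation at every fee if and only if spending tends to $0$ or $\infty$. A large audience sustains the intermediary at all low costs if and only if $g$ grows roughly exponentially. In all other cases, the intermediary exits and re-enters infinitely often for some fees (Theorem~\ref{thm:general}).

\item \textbf{All possible patterns of survival.} For any fixed $\alpha$ and $C$, the survival sets of regular costs are exactly the bounded, relatively closed subsets of $(0,\infty)$ (Theorem~\ref{thm:any}).

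\item \textbf{Better technology can reduce welfare.} For regular $g$, welfare rises as costs fall if spending is monotone across cost reductions by a factor of at least $C+1$. Again no larger factor works (Theorem~\ref{thm:welfare}).
\end{itemize}

\paragraph{Model extensions.}
\citet{AIJL} list heterogeneous consumers as a direction for future work. We treat differences in production skill (Section~\ref{sec:ext}). We characterize the populations for which the survival set is an interval for all fees and all regular, log-concave, subexponential costs. They include every population in which no consumer is more skilled than the intermediary.

\subsection{Related work}

This paper draws on work on \emph{disintermediation by generative AI} and on \emph{comparative statics}.

\paragraph{Disintermediation by generative AI.}
The closest work is \citet{AIJL}. The model, the reduction of equilibrium to the inequality in \eqref{eq:S}, and the derivative formula \eqref{eq:deriv} are theirs. So are the reading of log-concavity as monotone spending and the observation that the intermediary does best when spending equals the fee. We know of no later improvement of their threshold theorem. Other papers study competition between creators and models trained on the creators' work \citep{Yao}, including the effects of compensation for training data \citep{Luo} and of intellectual property rights \citep{Achim}. Those papers analyze different games, and training data plays no role in ours.

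\paragraph{Comparative statics.}
Threshold results often come from single-crossing conditions \citep{MS}, and \citet{KLR} relate such conditions to the property that an option is chosen on an interval of parameters. The proof of Proposition~\ref{prop:lc} is an argument of this kind. Re-entry of the intermediary resembles the reswitching of techniques in capital theory \citep{Sam}. Theorem~\ref{thm:any} is in the spirit of the realization of compact sets as equilibrium price sets by \citet{MC}, although the construction is unrelated. Our passage between costs and consumer utility is standard convex duality \citep{Rock}.

\section{Model}\label{sec:model}

We recall the model of \citet{AIJL}. It has $P\ge2$ suppliers, one intermediary and $C\ge2$ identical consumers. A \emph{cost function} is a continuous, strictly increasing $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ and $g(w)/w\to\infty$ as $w\to\infty$. The last condition ensures that a consumer always has an optimal quality. A cost function is \emph{regular} if it is continuously differentiable and strictly convex with $g'(0)=0$. Regularity amounts to the assumptions of \citet[Theorem 4]{AIJL} with log-concavity removed.

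Content of quality $w$ requires $g(w)$ units of input. A unit costs $\nu_0>0$ under manual production. With the technology, a unit costs its supplier $\nu^*>0$, and its user bears a further labor cost $\nu^H\ge0$.

\begin{example}
Suppose that the input is tokens from a generative model, so that $g^{-1}$ describes how quality scales with tokens. Power-law scaling gives a power function $g$, and logarithmic scaling gives an exponential $g$. If gains from additional tokens slow down abruptly at some quality level, then $g$ fails to be log-concave there.
\end{example}

\paragraph{Stages of the game.}
\begin{enumerate}
\item Each supplier posts a price per unit of input.
\item The intermediary picks a quality $w_m\ge0$ and produces it, manually or through a supplier.
\item Each consumer either pays the fee $\alpha>0$ and consumes $w_m$, or picks a quality and produces it for themselves, manually or through a supplier.
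\end{enumerate}

\subsection{Utility functions}

A supplier receives its markup over $\nu^*$ on each unit that it sells. The intermediary receives the fees that it collects, less its production cost. A consumer receives the quality that they consume, less the fee or their own production cost.

\subsection{Equilibrium concept}

As in \citet{AIJL}, indifferent consumers choose the intermediary, and an indifferent intermediary chooses the higher quality. We study the subgame perfect equilibrium in which every supplier charges $\nu^*$. No supplier gains by deviating, since a higher price sells nothing and a lower price is below cost. (See their Theorem 2 for uniqueness of the outcome.) Everyone then faces the \emph{production cost} $\nu=\min(\nu^*+\nu^H,\nu_0)$. We leave $\nu_0$ unnormalized, so that $\nu$ ranges over $(0,\infty)$.

A consumer who produces for themselves obtains
\[
U(\nu)=\max_{w\ge0}\,\bigl(w-\nu g(w)\bigr).
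\]
Let $w^*(\nu)$ be the largest maximizer, and define \emph{spending} as $x(\nu)=\nu g(w^*(\nu))$. The intermediary attracts all consumers if $w_m\ge\alpha+U(\nu)$, and none otherwise. Hence the number of consumers who use the intermediary is $C$ on the \emph{survival set}
\begin{equation}\label{eq:S}
S(\alpha,C)=\{\nu>0: F(\nu)\le\alpha C\},\qquad\text{where } F(\nu)=\nu\, g\bigl(\alpha+U(\nu)\bigr),
\end{equation}
and is $0$ elsewhere. Definition \eqref{eq:S} makes sense for real $C\ge1$. We prove our results for each fixed real $C>1$, since Section~\ref{sec:ext} needs non-integer values.

\section{Characterization of Disintermediation}\label{sec:char}

We first characterize the three regimes for regular costs (Section~\ref{sec:regular}). We then drop regularity and describe what else can happen (Section~\ref{sec:general}). Full proofs are in Appendix~\ref{app:char}.

\subsection{Regular Cost Functions}\label{sec:regular}

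For regular $g$, write $h=g/g'$. The first-order condition $g'(w^*(\nu))=1/\nu$ gives $x(\nu)=h(w^*(\nu))$. Log-concavity of $g$ means that
\begin{equation}\label{eq:lc}
\bigl(h(q)-h(w)\bigr)(q-w)\ge0
\end{equation}
for all $w,q>0$. Only some of these pairs matter. Call $(w,q)\in(0,\infty)^2$ a \emph{break-even pair} if
\begin{equation}\label{eq:pair}
g(q)=C\,\bigl[g(w)+g'(w)(q-w)\bigr].
\end{equation}
To interpret \eqref{eq:pair}, take the production cost at which consumers would make quality $w$ themselves. The equation says that their total willingness to pay for quality $q$ exactly covers its cost. We say that $g$ is \emph{$C$-log-concave} if \eqref{eq:lc} holds at every break-even pair, and \emph{subexponential} if $\log g(w)/w\to0$ as $w\to\infty$.

\begin{theorem}\label{thm:main}
Let $g$ be regular and fix $C>1$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every fee $\alpha>0$, there are thresholds $0<T_L<T_U<\infty$ such that $S(\alpha,C)=[T_L,T_U]$.
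\item[(ii)] The function $g$ is $C$-log-concave and subexponential.
\end{enumerate}
When these hold, $T_U>C\,T_L$ and both thresholds solve $F(\nu)=\alpha C$. They are the only solutions if \eqref{eq:lc} is strict at every break-even pair. Under $C$-log-concavity alone, $S(\alpha,C)$ is a possibly empty interval.
\end{theorem}

Theorem~\ref{thm:main} contains the threshold results of \citet{AIJL}, because \eqref{eq:old} implies $h\to\infty$ and hence subexponential growth. Their comparative statics in $C$ follow as well, since $S(\alpha,C)$ lies in the interior of $S(\alpha,C')$ when $C<C'$. They describe \eqref{eq:old} as slightly stricter than $h\to\infty$. In fact the two conditions are equivalent (Lemma~\ref{lem:old}).

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
Fix the technology and vary the fee. The fees at which the intermediary survives form an interval $[a_-(\nu),a_+(\nu)]$ around $x(\nu)$, and its endpoints correspond to the break-even pairs. The cost is $C$-log-concave exactly when both endpoints are monotone in $\nu$. Given monotonicity, subexponential growth sends both endpoints to infinity as $\nu\to0$, so the interval passes over each fee once. For the converse, Theorem~\ref{thm:general} below shows that (i) forces $x(\nu)\to\infty$. The two disintermediation regimes must then be $\{a_->\alpha\}$ and $\{a_+<\alpha\}$, which makes the endpoints monotone.
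\end{proof}

We next give a simple test for $C$-log-concavity. For $\kappa\ge1$, call spending \emph{$\kappa$-monotone} if $x(\nu)\ge x(\nu')$ whenever $\nu'\ge\kappa\nu$. For regular $g$, the case $\kappa=1$ is log-concavity, and the requirement weakens as $\kappa$ grows. Let
\[
\kappa_C=1+\sqrt{1-1/C}.
\]

\begin{theorem}\label{thm:kappa}
Fix $C>1$.
\begin{enumerate}
\item[(a)] If $g$ is regular and spending is $\kappa_C$-monotone, then $g$ is $C$-log-concave. In this case, the three regimes of Theorem~\ref{thm:main}(i) occur at every fee if and only if spending is unbounded.
\item[(b)] For every $\kappa>\kappa_C$, there are a regular, subexponential $g$ with unbounded, $\kappa$-monotone spending and a fee $\alpha$ such that $S(\alpha,C)$ is not an interval.
\end{enumerate}
\end{theorem}

The intuition is that a profitable intermediary has some slack, which absorbs short-lived reversals in spending. For $C\ge2$ we have $\kappa_C>1.7$, so the three regimes are much more robust than log-concavity itself.

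For example, take any regular $g$ with $w\le g'(w)\le Mw$, where $M=1.19$. Then $w^*(\nu)$ lies between $1/(M\nu)$ and $1/\nu$, so $1/(2M^2\nu)\le x(\nu)\le M/(2\nu)$. Spending is therefore unbounded and $M^3$-monotone, and $M^3<1.7$. The three regimes thus occur for all $\alpha>0$ and $C\ge2$. Such a cost need not be log-concave, because $g'$ can rise arbitrarily steeply on short intervals.

\subsection{General Cost Functions}\label{sec:general}

We now allow costs that are neither convex nor differentiable. High production costs always cause disintermediation, because $F(\nu)\ge\nu g(\alpha)$. The next theorem classifies the behavior at low costs. Call $g$ \emph{roughly exponential} if there are $\delta>0$ and $1<A\le B<\infty$ such that $A\le g(w+\delta)/g(w)\le B$ for all large $w$.

\begin{theorem}\label{thm:general}
Let $g$ be any cost function.
\begin{enumerate}
\item[(a)] Fix $C>1$. The set $S(\alpha,C)$ is bounded away from $0$ for every $\alpha>0$ if and only if $x(\nu)\to0$ or $x(\nu)\to\infty$ as $\nu\to0$.
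\item[(b)] Fix $\alpha>0$. There is a $C$ for which $S(\alpha,C)$ contains all sufficiently small $\nu$ if and only if $g$ is roughly exponential.
\item[(c)] Suppose that spending tends to neither $0$ nor $\infty$, and that $g$ is not roughly exponential. Then for each $C>1$ there is an open interval of fees at which the intermediary exits and re-enters infinitely often as $\nu\to0$.
\end{enumerate}
Moreover, $x(\nu)\to\infty$ whenever $g(2w)/g(w)=o(w)$ as $w\to\infty$.
\end{theorem}

The last statement covers every polynomial cost function, and every cost function with $g(w)=O(w^2)$, whatever its shape. Part (a) separates two causes of disintermediation. If spending diverges, the fees cannot finance the quality that consumers expect. If spending vanishes, as it does for $g(w)=e^{w^2}-1$, the intermediary cannot afford to beat the consumers' own quality by enough to justify the fee.

For log-concave costs, the interval structure needs no regularity, and we can locate the audience size at which the intermediary becomes safe from cheap production.

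\begin{proposition}\label{prop:lc}
Let $g$ be a log-concave cost function, and fix $\alpha>0$ and $C>1$. Let $\lambda=\lim_{w\to\infty}\log g(w)/w$, and put $C^*=e^{\alpha\lambda-1}/(\alpha\lambda)$, with $C^*=\infty$ if $\lambda=0$. Then $S(\alpha,C)$ is a possibly empty interval. It is bounded away from $0$ if $C<C^*$, and it contains all sufficiently small $\nu$ if $C>C^*$.
\end{proposition}

For $g(w)=w^\beta e^w$, \citet[Proposition 6]{AIJL} prove survival at low costs when $\alpha>1$ and $\alpha C>e^\alpha$. Proposition~\ref{prop:lc} places the cutoff at $\alpha C=e^{\alpha-1}$ for every fee.

Finally, we ask how complicated the survival set can be.

\begin{theorem}\label{thm:any}
Fix $\alpha>0$ and $C>1$. A set $K\subseteq(0,\infty)$ equals $S(\alpha,C)$ for some cost function if and only if $K$ is bounded above and closed in $(0,\infty)$. The cost function can always be taken to be regular.
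\end{theorem}

Even with two identical consumers and a regular cost, the intermediary can thus survive on any finite union of compact intervals, or on a Cantor set.

\section{Welfare Consequences}\label{sec:welfare}

Suppliers earn nothing at equilibrium, and each consumer obtains $U(\nu)$. Social welfare is therefore
\[
W(\nu)=C\,U(\nu)+\max\{\alpha C-F(\nu),\,0\}.
\]
\citet[Theorem 15]{AIJL} show that $W$ is decreasing under strict log-concavity and \eqref{eq:old}. This conclusion also survives a sharply bounded failure of log-concavity, and it needs no limit condition (proof in Appendix~\ref{app:welfare}).

\begin{theorem}\label{thm:welfare}
Fix $C>1$. If $g$ is regular and spending is $(C+1)$-monotone, then $W$ is strictly decreasing for every fee. For every $\kappa>C+1$, there are a regular, subexponential $g$ with $\kappa$-monotone spending, a fee, and costs $\nu<\nu'$ with $W(\nu)<W(\nu')$.
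\end{theorem}

Welfare can fall because a better outside option forces the intermediary to raise quality. If quality is already on a steep part of the cost curve, the intermediary loses more than all consumers gain together.

\section{Extensions}\label{sec:ext}

We now let consumers differ in skill. Consumer $j$ needs $s_jg(w)$ units of input to produce quality $w$, while the intermediary still needs $g(w)$. Here $C\ge2$ is an integer, $s_1\ge\dots\ge s_C>0$, and $s_{C+1}=0$. Suppliers again price at cost. The intermediary may now serve only part of the audience, and the survival set is the set of $\nu$ at which it serves someone. Define
\[
N=\{k\le C: s_k>s_{k+1}\text{ and }ks_k\ge1\},\qquad \Lambda=\bigcup_{k\in N}\,[1/s_k,\;k].
\]

\begin{theorem}\label{thm:het}
Consider regular costs. If $N$ is empty, the intermediary never survives. Otherwise, let $c=\min_{k\in N}ks_k$.
\begin{enumerate}
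\item[(a)] Suppose that $\Lambda$ is an interval, $g$ is subexponential, and spending is $\kappa_c$-monotone (for instance, $g$ is log-concave). Then the survival set is a nonempty compact interval in $(0,\infty)$ for every fee.
\item[(b)] If $\Lambda$ is not an interval, then the survival set is not an interval for $\alpha=1$ and $g(w)=w^\beta$ with $\beta>1$ close enough to $1$.
\end{enumerate}
Moreover, if $g$ is not log-concave, then there are a fee and a common skill level $s_1=\dots=s_C$ for which the survival set is not an interval.
\end{theorem}

If $s_j\ge1$ for all $j$, then every interval in the definition of $\Lambda$ contains $1$. For the costs in part (a), the three regimes then persist however dispersed the consumers' skills are. When some consumers are more skilled than the intermediary, even power costs can produce re-entry. For example, $(s_1,s_2)=(2,2/3)$ gives $\Lambda=[1/2,1]\cup[3/2,2]$. The proof is in Appendix~\ref{app:ext}.

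\section{Discussion}

The three regimes combine two predictions. The first is that cheap production eventually removes the intermediary, and it depends only on the limit of consumer spending. The second is that the intermediary's exit is permanent. This requires a restriction on the shape of the cost function, though a much weaker one than log-concavity.

Several questions remain. Our exact condition for three regimes concerns regular costs, and for other costs Proposition~\ref{prop:lc} gives only a sufficient condition for an interval. We have also kept suppliers competitive, and we have not treated differences in taste or competition between intermediaries.

\appendix

\section{Useful lemmas}

\subsection{Properties of $U$, $x$ and $F$}

\begin{lemma}\label{lem:basic}
Let $g$ be a cost function, and let $\alpha>0$ and $C\ge1$.
\begin{enumerate}
\item[(a)] The function $w^*$ is nonincreasing, and $0\le x\le w^*$. Also $w^*(\nu)\to0$ as $\nu\to\infty$, and $w^*(\nu)\to\infty$ as $\nu\to0$.
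\item[(b)] For $r>0$, we have $U(\nu)-U(r\nu)=\int_\nu^{r\nu}x(z)\,dz/z$.
\item[(c)] For $r>0$, we have $rF(\nu)\ge\alpha+U(\nu)-U(r\nu)$. If $g$ is convex, equality holds for some $r$.
\item[(d)] We have $F\ge\alpha$, and $S(\alpha,C)$ is closed in $(0,\infty)$ and bounded above. If $\alpha\le x(\nu)$, then $F(\nu)\le x(\nu)$. If $x(\bar\nu)=\alpha$, then $F(\bar\nu)=\alpha$ and $[\bar\nu,C\bar\nu]\subseteq S(\alpha,C)$.
\item[(e)] If $S(\alpha,C)$ is nonempty, then $\alpha\le2\log(2C)\sup_\nu x(\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Adding the optimality inequalities at $\nu$ and $\nu'$ gives $(\nu'-\nu)\bigl(g(w^*(\nu))-g(w^*(\nu'))\bigr)\ge0$. The bound $x\le w^*$ is $U\ge0$. For $\nu\ge1$, we get $g(w^*(\nu))\le w^*(1)/\nu$, which gives the first limit. The second holds because $w^*(\nu)\ge U(\nu)\ge v-\nu g(v)$ for every $v$.

(b) The function $U$ is a finite maximum of affine functions of $\nu$. It is therefore convex and locally Lipschitz, and $-g(w^*(\nu))=-x(\nu)/\nu$ is a subgradient at $\nu$.

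(c) Let $q=\alpha+U(\nu)$. Then $U(r\nu)\ge q-r\nu g(q)$, which is the inequality. If $g$ is convex, it has a positive subgradient at $q$. Equality holds when $1/(r\nu)$ is this subgradient.

(d) Taking $r=1$ in (c) gives $F\ge\alpha$. The claim about $S(\alpha,C)$ holds because $F$ is continuous and $F(\nu)\ge\nu g(\alpha)$. If $\alpha\le x(\nu)$, then $q=w^*(\nu)+\alpha-x(\nu)\le w^*(\nu)$, so $F(\nu)\le x(\nu)$. In particular $F(\bar\nu)=\alpha$. Since $F(\nu)/\nu$ is nonincreasing, $F(\nu)\le\alpha\nu/\bar\nu$ for $\nu\ge\bar\nu$.

(e) Take $\nu\in S(\alpha,C)$ and $r=1/(2C)$. By (b) and (c), $\alpha/2\ge rF(\nu)\ge\alpha-\log(2C)\sup x$.
\end{proof}

For regular $g$, we use the following facts without further comment. The map $w^*(\nu)=(g')^{-1}(1/\nu)$ is a continuous decreasing bijection of $(0,\infty)$. Spending $x=h\circ w^*$ is positive and continuous. The function $U$ is positive and continuously differentiable, with $\nu U'(\nu)=-x(\nu)$. Since $(\log g)'=1/h$,
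\begin{equation}\label{eq:growth}
h(w)\to\infty\quad\Longrightarrow\quad g\text{ is subexponential}\quad\Longrightarrow\quad x\text{ is unbounded}.
\end{equation}

\begin{lemma}\label{lem:old}
For regular $g$, condition \eqref{eq:old} holds if and only if $h(w)\to\infty$ as $w\to\infty$.
\end{lemma}

\begin{proof}
At $w=w^*(\nu)$, the ratio in \eqref{eq:old} equals $\nu g(U(\nu))$, and it is at most $h(w)$. Conversely, a consumer facing cost $2\nu$ can produce quality $U(\nu)$. Hence $2\nu g(U(\nu))\ge U(\nu)-U(2\nu)=\int_\nu^{2\nu}x(z)\,dz/z$. If $h\to\infty$, this diverges as $\nu\to0$.
\end{proof}

\subsection{Constructing costs from spending}

\begin{lemma}\label{lem:build}
Let $\xi:\mathbb R\to(0,\infty)$ be locally Lipschitz. Suppose that $\xi+\xi'>0$ almost everywhere, that $\xi(t)=O(e^t)$ as $t\to-\infty$, and that $\int_0^\infty\xi=\infty$. Then some regular cost function has $x(e^{-t})=\xi(t)$ and $U(e^{-t})=\int_{-\infty}^t\xi$ for all $t$.
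\end{lemma}

\begin{proof}
The function $\omega(t)=\xi(t)+\int_{-\infty}^t\xi$ is a locally Lipschitz increasing bijection from $\mathbb R$ to $(0,\infty)$. Put $g(w)=\int_0^w\exp(\omega^{-1}(v))\,dv$. Its derivative increases continuously and strictly from $0$ to $\infty$, so $g$ is regular. Since $g'(\omega(t))=e^t$, we have $w^*(e^{-t})=\omega(t)$. A change of variables gives
\[
g(\omega(t))=\int_{-\infty}^te^s\bigl(\xi(s)+\xi'(s)\bigr)\,ds=e^t\xi(t).
\]
Both formulas follow.
\end{proof}

The examples showing that our constants are optimal come from smoothing a cost with one kink. For $\kappa>1$, let
\[
\hat g(w)=w+(\kappa-1)(w-1)_++\tfrac14(w-2)_+^2,
\]
and write $\hat U,\hat x,\hat F,\hat W$ for the associated quantities. Note that $\hat U(\nu)=1-\nu$ on $[1/\kappa,1]$.

\begin{lemma}\label{lem:kink}
For each $\kappa>1$, there are regular, subexponential costs $g_\epsilon$ with unbounded, $\kappa$-monotone spending such that $U_\epsilon\to\hat U$ and, for every fee, $F_\epsilon\to\hat F$ pointwise as $\epsilon\to0$.
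\end{lemma}

\begin{proof}
Direct maximization gives
\[
\hat x(\nu)=\begin{cases}
\nu^{-1}+(1+\kappa-\kappa^2)\nu&\text{if }\nu\le1/\kappa,\\
\nu&\text{if }1/\kappa<\nu\le1,\\
0&\text{if }\nu>1.
\end{cases}
\]
The first branch has derivative at most $1+\kappa-2\kappa^2<0$ and ends at the value $1+1/\kappa$. Thus $\hat x(\nu)\ge\hat x(\nu')$ whenever $\nu\le1/\kappa$ and $\nu'\ge\nu$. If $\nu>1/\kappa$ and $\nu'\ge\kappa\nu$, then $\hat x(\nu')=0$. So $\hat x$ is $\kappa$-monotone. Define
\[
\xi_\epsilon(t)=\epsilon e^t+\frac1\epsilon\int_0^\epsilon\hat x(e^{-t-s})\,ds .
\]
This function is locally Lipschitz and equals $\epsilon e^t$ for $t<-\epsilon$. Since $e^t\hat x(e^{-t-s})$ is nondecreasing in $t$ by Lemma~\ref{lem:basic}(a), we have $\xi_\epsilon+\xi_\epsilon'\ge2\epsilon e^t$ almost everywhere. Lemma~\ref{lem:build} gives a regular cost $g_\epsilon$. Its spending is $\kappa$-monotone, because this property is preserved by rescaling $\nu$, averaging and adding. Its spending also tends to infinity, so $g_\epsilon$ is subexponential by \eqref{eq:growth}.

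We have $U_\epsilon(\nu)=\epsilon/\nu+\epsilon^{-1}\int_0^\epsilon\hat U(\nu e^{-s})\,ds$. Hence $U_\epsilon\ge\hat U$ and $U_\epsilon\to\hat U$. By Lemma~\ref{lem:basic}(c),
\[
F_\epsilon(\nu)=\max_{r>0}\frac{\alpha+U_\epsilon(\nu)-U_\epsilon(r\nu)}{r},
\]
and likewise for $\hat F$. Using the maximizing $r$ for $\hat F$ gives $\liminf F_\epsilon(\nu)\ge\hat F(\nu)$. In the other direction, let $q_\epsilon=\alpha+U_\epsilon(\nu)$. Then $U_\epsilon(r\nu)\ge\hat U(r\nu)\ge q_\epsilon-r\nu\hat g(q_\epsilon)$, so $F_\epsilon(\nu)\le\nu\hat g(q_\epsilon)\to\hat F(\nu)$.
\end{proof}

\section{Proofs for Section~\ref{sec:char}}\label{app:char}

The proof of Theorem~\ref{thm:main} uses Theorem~\ref{thm:general}(a), whose proof relies only on Lemma~\ref{lem:basic}.

\subsection{Proof of Theorem~\ref{thm:main}}

We first describe the fees at which the intermediary survives.

\begin{lemma}\label{lem:window}
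Let $g$ be regular and $C>1$. There are continuously differentiable functions $a_\pm$ with $0<a_-<x<a_+$ such that
\[
S(\alpha,C)=\{\nu:a_-(\nu)\le\alpha\le a_+(\nu)\}\quad\text{for all }\alpha>0.
\]
The equality $F(\nu)=\alpha C$ holds exactly when $\alpha\in\{a_-(\nu),a_+(\nu)\}$. Both functions are nonincreasing if and only if $g$ is $C$-log-concave. They are strictly decreasing if \eqref{eq:lc} is strict at every break-even pair.
\end{lemma}

\begin{proof}
For $a\ge0$, let $\Phi(\nu,a)=\nu g(a+U(\nu))-Ca$. This function is continuously differentiable, and it is strictly convex in $a$. It is positive at $a=0$ and for large $a$, and it equals $(1-C)x(\nu)<0$ at $a=x(\nu)$. So it has exactly two roots $a_-(\nu)<x(\nu)<a_+(\nu)$, and it is negative exactly between them. We have $\Phi_a<0$ at $a_-$ and $\Phi_a>0$ at $a_+$. By the implicit function theorem, the roots are continuously differentiable with $a_\pm'=-\Phi_\nu/\Phi_a$.

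Put $w=w^*(\nu)$ and $q=a+U(\nu)$, so that $a=q-w+h(w)$. Then
\[
g'(w)\,\Phi(\nu,a)=g(q)-C\bigl[g(w)+g'(w)(q-w)\bigr].
\]
Every root therefore gives a break-even pair. Every break-even pair arises in this way, since \eqref{eq:pair} forces $q-w+h(w)>0$. Next,
\begin{equation}\label{eq:deriv}
\Phi_\nu=g(q)-g'(q)x(\nu)=g'(q)\bigl(h(q)-h(w)\bigr).
\end{equation}
At either root, $\Phi_a$ has the sign of $a-x(\nu)=q-w$. Hence $a_\pm'$ has the sign of $-(h(q)-h(w))(q-w)$, which proves the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $g$ is $C$-log-concave, Lemma~\ref{lem:window} writes $S(\alpha,C)$ as an intersection of two intervals. In the strict case, it also shows that $F(\nu)=\alpha C$ has at most two solutions.

\emph{(ii) implies (i).} By \eqref{eq:growth}, spending is unbounded. This is the only use that we make of subexponential growth. A consumer can keep the same quality when the cost is halved, so $U(\nu/2)-U(\nu)\ge x(\nu)/2$. Apply Lemma~\ref{lem:basic}(c) at cost $\nu/2$, with fee $a_-(\nu/2)$ and $r=2$. It gives
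\[
2C\,a_-(\nu/2)\ge U(\nu/2)-U(\nu)\ge x(\nu)/2 .
\]
Thus $a_-$ is unbounded. As it is nonincreasing, $a_-(\nu)\to\infty$ as $\nu\to0$. So the interval $S(\alpha,C)$ is bounded away from $0$, and it is compact by Lemma~\ref{lem:basic}(d).

Spending is continuous and unbounded, and it tends to $0$ as $\nu\to\infty$. Hence $x(\bar\nu)=\alpha$ for some $\bar\nu$. By Lemma~\ref{lem:basic}(d), $S(\alpha,C)$ contains $[\bar\nu,C\bar\nu]$. It also contains a neighborhood of $\bar\nu$, because $F(\bar\nu)=\alpha<\alpha C$. Therefore $S(\alpha,C)=[T_L,T_U]$ with $T_U>CT_L>0$. By continuity, $F=\alpha C$ at both endpoints.

\emph{(i) implies (ii).} By Theorem~\ref{thm:general}(a), spending tends to $0$ or $\infty$ as $\nu\to0$. In the first case it is bounded on $(0,\infty)$ by Lemma~\ref{lem:basic}(a). Then $S(\alpha,C)$ is empty for large $\alpha$ by Lemma~\ref{lem:basic}(e), contradicting (i). So $x(\nu)\to\infty$, and $g$ is subexponential by \eqref{eq:growth}.

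Fix $\alpha$. The complement of $[T_L,T_U]$ is the union of the disjoint open sets $\{a_->\alpha\}$ and $\{a_+<\alpha\}$. Each of its two components lies in one of these sets. For small $\nu$ we have $a_+>x>\alpha$, and for large $\nu$ we have $a_-<x<\alpha$. Hence
\[
\{a_->\alpha\}=(0,T_L)\qquad\text{and}\qquad\{a_+<\alpha\}=(T_U,\infty).
\]
As this holds for every $\alpha>0$, both $a_-$ and $a_+$ are nonincreasing. By Lemma~\ref{lem:window}, $g$ is $C$-log-concave.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kappa}}

\begin{proof}
(a) Let $(w,q)$ be a break-even pair. Then $q\ne w$, because $C>1$. Put $r=g'(w)/g'(q)$, so that $r-1$ has the sign of $w-q$. With $\nu=1/g'(w)$, we have $h(w)=x(\nu)$ and $h(q)=x(r\nu)$. If $r\ge\kappa_C$ or $r\le1/\kappa_C$, then \eqref{eq:lc} follows from $\kappa_C$-monotonicity.

Otherwise $|r-1|<\kappa_C-1$. Squaring gives $(r-1)^2<1-1/C$, which is equivalent to $r-1/C>r(r-1)$. By convexity, $g(w)\ge g(q)-g'(q)(q-w)$. Multiplying by $r$ and using \eqref{eq:pair},
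\[
r\,g(w)\ge r\,g(q)-g'(w)(q-w)=(r-1/C)\,g(q)+g(w).
\]
Therefore $(r-1)g(w)>r(r-1)g(q)$. Dividing by $g'(w)$ gives $(r-1)\bigl(h(w)-h(q)\bigr)>0$, so \eqref{eq:lc} holds in this case too.

For the second claim, the proof that (ii) implies (i) in Theorem~\ref{thm:main} used only $C$-log-concavity and unbounded spending. Conversely, (i) forces unbounded spending by Lemma~\ref{lem:basic}(e).

(b) Let $b(\nu)=\nu(1-\nu)/(C-\nu)$ on $(0,1]$, and note that $b(\nu)<\nu$. The derivative $b'$ has the sign of $\nu^2-2C\nu+C$, whose smaller root is $C-\sqrt{C^2-C}=1/\kappa_C$. So $b$ is strictly increasing on $(0,1/\kappa_C]$, and we can choose a fee with
\[
b(1/\kappa)<\alpha<\min\{b(1/\kappa_C),\,1/\kappa\}.
\]
For $\nu\in[1/\kappa,1]$ we have $\alpha+\hat U(\nu)=\alpha+1-\nu<1$, and hence
\[
\hat F(\nu)-\alpha C=\nu(\alpha+1-\nu)-\alpha C=(C-\nu)\bigl(b(\nu)-\alpha\bigr).
\]
This is negative at $1/\kappa$, positive at $1/\kappa_C$, and negative at $1$. By Lemma~\ref{lem:kink}, the same three strict inequalities hold for $g_\epsilon$ when $\epsilon$ is small.
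\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

We use a survival test that does not involve the consumer's optimum. Extend $g$ by $0$ to the negative reals.

\begin{lemma}\label{lem:ratio}
Let $g$ be a cost function and $w>0$. The cost level $\nu=\alpha C/g(w)$ lies in $S(\alpha,C)$ if and only if
\begin{equation}\label{eq:ratio}
C\,\frac{g(w+z)}{g(w)}\ge1+\frac z\alpha\qquad\text{for all }z\in\mathbb R .
\end{equation}
\end{lemma}

\begin{proof}
Survival means $g(\alpha+U(\nu))\le g(w)$, that is, $U(\nu)\le w-\alpha$. Since $U\ge0$, allowing negative qualities does not change $U$. So survival means $w+z-\nu g(w+z)\le w-\alpha$ for all real $z$, which rearranges to \eqref{eq:ratio}.
\end{proof}

The map $w\mapsto\alpha C/g(w)$ is a decreasing bijection of $(0,\infty)$, so small $\nu$ corresponds to large $w$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
All limits in $\nu$ are taken as $\nu\to0$.

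(a) If $x(\nu)\to\infty$, then Lemma~\ref{lem:basic}(b) and (c) with $r=2$ give $F(\nu)\to\infty$. If $x(\nu)\to0$, they give $\liminf F(\nu)\ge\alpha/r$ for every fixed $r>0$, so again $F(\nu)\to\infty$. In both cases $S(\alpha,C)$ is bounded away from $0$.

Suppose that neither limit holds. Then there are $0<a<b$ such that $x\ge a$ at arbitrarily small costs, and $x\le b$ at arbitrarily small costs. Start at a cost of the first kind and move down to a smaller cost of the second kind, in finitely many steps of ratio at most $2$. Since $x(\nu)/\nu$ is nonincreasing, each step leaves at least half of the spending. At the first point visited where $x\le2b$, we therefore have $x\ge a$. So $x\in[a,2b]$ at arbitrarily small costs, and there is a sequence $\nu_n\to0$ with $x(\nu_n)\to L\in(0,\infty)$.

Take any $\alpha\in(L/C,L)$. For large $n$ we have $\alpha\le x(\nu_n)\le\alpha C$, so $\nu_n\in S(\alpha,C)$ by Lemma~\ref{lem:basic}(d).

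(b) Suppose that \eqref{eq:ratio} holds for all large $w$, and put $\delta=2\alpha C$. Taking $z=\delta$ gives $g(w+\delta)/g(w)\ge2$. Taking $z=-\alpha/2$ gives $g(w)/g(w-\alpha/2)\le2C$, and iterating gives $g(w+\delta)/g(w)\le(2C)^{\lceil4C\rceil}$. So $g$ is roughly exponential.

Conversely, let $g$ be roughly exponential with constants $\delta,A,B$, and let $w$ be large. Inequality \eqref{eq:ratio} is trivial for $z\le-\alpha$. The ratio $g(w+z)/g(w)$ is at least $B^{-\lceil\alpha/\delta\rceil}$ for $z\in[-\alpha,0]$, and at least $A^{\lfloor z/\delta\rfloor}$ for $z\ge0$. So \eqref{eq:ratio} holds once $C$ exceeds both $B^{\lceil\alpha/\delta\rceil}$ and the finite number $\sup_{z\ge0}(1+z/\alpha)A^{-\lfloor z/\delta\rfloor}$.

(c) For $\alpha\in(L/C,L)$, the proof of (a) gives survival at arbitrarily small costs. Part (b) gives disintermediation at arbitrarily small costs.

For the last statement, let $w=w^*(\nu)$, which tends to infinity. Since $w$ is at least as good for the consumer as $2w$, we have $\nu g(2w)\ge w$. Hence $x(\nu)\ge w\,g(w)/g(2w)\to\infty$.
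\end{proof}

\subsection{Proof of Proposition~\ref{prop:lc}}

\begin{proof}
The slopes of the increasing concave function $\log g$ decrease to $\lambda\in[0,\infty)$. Hence $g(w+z)/g(w)$ is nonincreasing in $w$ for $z\ge0$, is nondecreasing in $w$ for $z<0$, and tends to $e^{\lambda z}$ as $w\to\infty$. Each inequality in \eqref{eq:ratio} thus defines an interval of values of $w$. Their intersection is an interval, and so is $S(\alpha,C)$.

Calculus gives $\sup_z(1+z/\alpha)e^{-\lambda z}=C^*$. If $C<C^*$, one of the inequalities in \eqref{eq:ratio} therefore fails for all large $w$. If $C>C^*$, then $Ce^{\lambda z}>1+z/\alpha$ for every $z$. This gives \eqref{eq:ratio} for $z\ge0$, where the ratio is at least its limit. For $z\in[-\alpha,0]$ the convergence is uniform by Dini's theorem, so these inequalities hold simultaneously for large $w$. The case $z<-\alpha$ is trivial.
\end{proof}

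\subsection{Proof of Theorem~\ref{thm:any}}

The idea is that a suitable constant level of spending keeps the intermediary exactly indifferent. We perturb this level by solving a Bellman equation, so that indifference persists precisely on $K$.

\begin{proof}
Necessity is Lemma~\ref{lem:basic}(d). If $K$ is empty, take $g(w)=w^2e^{\lambda w}$. Its spending is below $1/\lambda$, so $S(\alpha,C)$ is empty for large $\lambda$ by Lemma~\ref{lem:basic}(e). Now let $K$ be nonempty. Dividing $g$ by a constant multiplies the survival set by that constant, so we may assume that $\max K=1$. Then $Z=\{t:e^{-t}\in K\}$ is closed in $\mathbb R$, and $\min Z=0$.

\emph{Step 1: constants.} Let $R=\alpha C$. By the intermediate value theorem, there is an $L\in(0,\alpha)$ with $L(1+\log(R/L))=\alpha$. The strictly convex function
\[
\ell(r)=Lr+Re^{-r}-\alpha
\]
has minimum $0$, attained at $r_0=\log(R/L)>0$. Put $I=[r_0/2,2r_0]$ and $\mu=\min_I\ell''>0$. Choose $0<\epsilon<\min(L/2,\mu)$ so small that $|\ell'|>\epsilon$ at both ends of $I$ and
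\[
\theta:=e^{-r_0/2}\frac{\mu}{\mu-\epsilon}<1 .
\]
Choose $d\in C^2(\mathbb R)$ with $d\ge0$, zero set $Z$, and $d,|d'|,|d''|\le(1-\theta)\epsilon e^{-t}$. To obtain $d$, take countably many nonnegative bump functions whose positivity sets have union $\mathbb R\setminus Z$, add them with small enough positive weights, and multiply by $e^{-t}$.

\emph{Step 2: the Bellman equation.} Consider the Banach space of continuous functions $v$ on $[0,\infty)$ with $\sup_te^t|v(t)|<\infty$, and the operator
\[
(\mathcal Bv)(t)=d(t)+\min_{r\in I}\,\bigl[\ell(r)+v(t+r)\bigr].
\]
We have $\mathcal B0=d$, and $\mathcal B$ is a contraction with factor $e^{-r_0/2}$. So the iterates $v_n=\mathcal B^n0$ converge to a fixed point $v$.

We claim that each $v_n$ is twice continuously differentiable with $|v_n'|,|v_n''|\le\epsilon e^{-t}$. This holds for $n=0$. If it holds for $n$, then $\ell(r)+v_n(t+r)$ has second derivative at least $\mu-\epsilon$ in $r\in I$. Its first derivative is negative at the left end of $I$ and positive at the right end. The minimizer $r=r(t)$ is thus the unique solution in $I$ of $\ell'(r)+v_n'(t+r)=0$, and it is continuously differentiable in $t$. Differentiating,
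\[
v_{n+1}'(t)=d'(t)+v_n'(t+r),\qquad
v_{n+1}''(t)=d''(t)+v_n''(t+r)\,\frac{\ell''(r)}{\ell''(r)+v_n''(t+r)} .
\]
Both are at most $(1-\theta)\epsilon e^{-t}+\theta\epsilon e^{-t}$ in absolute value, which proves the claim. By the Arzel\`a--Ascoli theorem, $v$ is continuously differentiable, $|v'|\le\epsilon$, and $v'$ is $\epsilon$-Lipschitz.

\emph{Step 3: the cost function.} Put $\xi(t)=L+v'(t)$ for $t\ge0$, and $\xi(t)=\xi(0)e^{2t}$ for $t<0$. Since $L>2\epsilon$, Lemma~\ref{lem:build} applies and gives a regular $g$. Apply Lemma~\ref{lem:basic}(c) with multiplier $e^{-r}$. It shows that $e^{-t}\in S(\alpha,C)$ if and only if
\[
J_t(r):=Re^{-r}+\int_t^{t+r}\xi(s)\,ds-\alpha\ \ge\ 0\qquad\text{for all }r\in\mathbb R .
\]
The function $e^rJ_t'(r)=e^r\xi(t+r)-R$ is strictly increasing in $r$. So any critical point of $J_t$ is its global minimizer.

\emph{Step 4: the case $t\ge0$.} For $r\in I$ we have $J_t(r)=\ell(r)+v(t+r)-v(t)$. Since $v=\mathcal Bv$, the minimum of $J_t$ over $I$ is $-d(t)$. It is attained in the interior of $I$, because $|v'|\le\epsilon$, and so it is the global minimum. Hence $e^{-t}\in S(\alpha,C)$ exactly when $d(t)=0$, that is, when $t\in Z$.

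\emph{Step 5: the case $t<0$.} Let $r^*\in I$ minimize $J_0$. Then $J_0(r^*)=-d(0)=0$ and $Re^{-r^*}=\xi(r^*)$. For $s\ge0$ we have $v(s)\le d(s)+\ell(r^*)+v(s+r^*)$, with equality at $s=0$. Also $d'(0)=0$, since $0$ minimizes $d$. Comparing right derivatives at $0$ gives $\xi(0)\le\xi(r^*)$. For $t<0$, it follows that
\[
J_t(r^*-t)=J_0(r^*)-\xi(r^*)(1-e^t)+\xi(0)\frac{1-e^{2t}}2\le-\xi(0)\frac{(1-e^t)^2}2<0 .
\]
So $e^{-t}\notin S(\alpha,C)$. Together with Step 4, this gives $S(\alpha,C)=K$.
\end{proof}

\section{Proofs for Section~\ref{sec:welfare}}\label{app:welfare}

\begin{proof}[Proof of Theorem~\ref{thm:welfare}]
Welfare is the maximum of $CU$ and $W_1=CU+\alpha C-F$. The first is strictly decreasing, so it suffices to show that $W_1'<0$. Let $q=\alpha+U(\nu)$ and $\rho=\nu g'(q)$. Differentiating,
\[
\nu W_1'(\nu)=(\rho-C)\,x(\nu)-F(\nu).
\]
If $\rho\le1$, this is negative. If $1<\rho\le C+1$, then $q>w^*(\nu)$, so $F(\nu)>x(\nu)\ge(\rho-C)x(\nu)$. Finally, let $\rho>C+1$. Since $q=w^*(\nu/\rho)$, the assumption on spending gives $F(\nu)=\rho\,x(\nu/\rho)\ge\rho\,x(\nu)$. So $W_1'<0$ in every case.

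For the second claim, take $\hat g$ with $\kappa>C+1$, and let $\alpha=1$. For $\nu\le1$ close to $1$, we have $\hat U(\nu)=1-\nu$ and $\hat F(\nu)=\nu+\kappa\nu(1-\nu)<C$. Hence
\[
\hat W(\nu)-\hat W(1)=(1-\nu)(C+1-\kappa\nu),
\]
which is negative for $\nu$ slightly below $1$. By Lemma~\ref{lem:kink}, this strict inequality persists for $g_\epsilon$ when $\epsilon$ is small.
\end{proof}

\section{Proofs for Section~\ref{sec:ext}}\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:het}]
Consumer $j$ uses the intermediary exactly when $w_m\ge\alpha+U(s_j\nu)$. Since $U$ is strictly decreasing, the possible nonempty audiences are the sets $\{1,\dots,k\}$ with $s_k>s_{k+1}$. The least cost of attracting such an audience is $\nu g(\alpha+U(s_k\nu))=F(s_k\nu)/s_k$, and the revenue is $\alpha k$. As $F\ge\alpha$, an audience with $ks_k<1$ always makes a loss. The survival set is therefore
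\begin{equation}\label{eq:union}
\Sigma=\bigcup_{k\in N}s_k^{-1}\,S(\alpha,ks_k),
\end{equation}
which is empty if $N$ is empty.

If $g$ is subexponential, then spending is unbounded by \eqref{eq:growth}, so $x(\bar\nu)=\alpha$ for some $\bar\nu$. By Lemma~\ref{lem:basic}(d), the $k$th set in \eqref{eq:union} contains $\bar\nu\cdot[1/s_k,k]$. Thus $\bar\nu\Lambda\subseteq\Sigma$, and every set in the union meets $\bar\nu\Lambda$.

(a) For $k\in N$, spending is $\kappa_{ks_k}$-monotone, because $ks_k\ge c$. If $ks_k>1$, then $S(\alpha,ks_k)$ is a compact interval by Theorem~\ref{thm:kappa}(a). If $ks_k=1$, then $c=1$, and $S(\alpha,1)=\bigcap_{C'>1}S(\alpha,C')$ is a compact interval by the same theorem. So $\Sigma$ is a finite union of compact intervals, each of which meets the interval $\bar\nu\Lambda\subseteq\Sigma$. It is therefore a nonempty compact interval.

(b) Choose $z\notin\Lambda$ with points of $\Lambda$ on both sides of it. For $g(w)=w^\beta$ and $\alpha=1$,
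\[
U(\nu)=(1-1/\beta)(\beta\nu)^{-1/(\beta-1)}\qquad\text{and}\qquad\bar\nu=\beta^{-\beta}.
\]
As $\beta\downarrow1$ we have $\bar\nu\to1$, so $\Sigma$ eventually has points on both sides of $z$. For each $k\in N$, either $z>k$ or $s_kz<1$. At $\nu=z$, attracting the first $k$ consumers costs at least $z(1+U(s_kz))$. In the first case, this exceeds the revenue $k$. In the second case, it tends to infinity as $\beta\downarrow1$. So $z\notin\Sigma$ for $\beta$ close to $1$.

For the last statement, suppose that $g$ is not log-concave. Then $x(\nu)<x(\nu')$ for some $\nu<\nu'$. Put $\alpha=x(\nu)$. Since spending is continuous and tends to $0$ at infinity, $x(\nu'')=\alpha$ for some $\nu''>\nu'$. By Lemma~\ref{lem:basic}(d), $F(\nu)=F(\nu'')=\alpha$. At $\nu'$, the quality $q=\alpha+U(\nu')$ differs from the unique maximizer $w^*(\nu')$. So $q-\nu'g(q)<U(\nu')$, that is, $F(\nu')>\alpha$. Choose a common skill level $s$ with $1<Cs<F(\nu')/\alpha$. Then $\Sigma=s^{-1}S(\alpha,Cs)$ contains $\nu/s$ and $\nu''/s$ but not $\nu'/s$.
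\end{proof}

\end{document}
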